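\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eu}{\mathrm{e}}

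\title{Online Contextual Decision-Making with Pointwise\\ Predict-then-Optimize Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online contextual decision-making with $m$ resources and a predict-then-optimize learner. Liu and Grigas (2022) obtain average regret $\calO(T^{-1/2}+T^{-\alpha})$ when the learner's excess ``Smart Predict-then-Optimize (SPO)'' risk on $n$ samples is $\calO(n^{-\alpha})$ simultaneously for all dual variables. We determine what is achievable when this bound holds only at each fixed value of the dual variables. For $\alpha\le 1$, the minimax regret is then
\[
T^{-1/2}+\min\big\{(m/T)^{\alpha},\ T^{-\alpha/(1+2\alpha)}\big\}
\]
up to logarithmic factors. In the worst case over $m$ it is $\Theta(T^{-\alpha/(1+2\alpha)})$ for every $\alpha>0$. In particular, every Lagrangian relaxation of a problem can be learnable at rate $n^{-1/2}$ while every online algorithm has regret $\Omega(T^{-1/4})$. The lower bound is information-theoretic and holds for noiseless linear models, with either hard or soft constraints. For $\alpha\le 1/2$ it extends to multi-dimensional knapsack instances with constant budgets. The upper bound uses a cutting-plane method that re-estimates its cuts on a dyadic schedule, which keeps its sampling error free of polynomial factors in $m$.
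\end{abstract}

\section{Introduction}\label{sec:intro}

Many sequential decision problems in revenue management and advertising involve both learning and limited resources. The usual approach is to put a price on each resource. Once prices are fixed, the constraints disappear, and what remains is a supervised problem: predict, from the context, the decision with the best reward net of resource costs. The prices, or dual variables, are then adjusted until consumption is feasible. This approach suggests that a constrained problem should be about as easy to learn as the hardest of its priced problems.

\citet{liu2022online} make this precise for learners in the Smart Predict-then-Optimize (SPO) framework of \citet{elmachtoub2022smart}. Let $\calE(\hat g^n_y;y)$ be the excess SPO risk of a model trained on $n$ samples at the price vector $y$. They prove an average regret bound of $\calO(T^{-1/2}+\kappa T^{-\alpha})$ under the first of the following two conditions:
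\begin{equation}\label{eq:two}
\bbE\Big[\sup_y \calE(\hat g^n_y;y)\Big]\le\kappa n^{-\alpha}\quad\text{(uniform)},\qquad\qquad
\sup_y\,\bbE\big[\calE(\hat g^n_y;y)\big]\le\kappa n^{-\alpha}\quad\text{(pointwise)}.
\end{equation}
Risk bounds for the static problem concern a single cost distribution, so by themselves they give the second condition (see, e.g., \citealp{balghiti2019generalization,liu2021risk,hu2022fast}). Uniformity is needed in the analysis because the prices are computed from the same data as the model. It can be verified for many hypothesis classes, but this takes a separate argument. A natural way to improve the theorem would be to assume only the pointwise condition, perhaps with a different algorithm. Every static SPO guarantee would then transfer to the online problem at the same rate.

In this work, we show that this improvement is impossible, and we find the best rate under the pointwise condition. Suppose that $n_\epsilon=(\kappa/\epsilon)^{1/\alpha}$ samples suffice to solve any one priced problem to accuracy $\epsilon$, where $\alpha\le1$. Up to logarithmic factors, the horizon needed for average regret $\epsilon$ is, in the worst case,
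\begin{equation}\label{eq:horizon}
\epsilon^{-2}+\min\{m,\epsilon^{-2}\}\cdot n_\epsilon .
\end{equation}
The factor $\min\{m,\epsilon^{-2}\}$ is the familiar iteration complexity of nonsmooth convex optimization. Here it multiplies the \emph{sample} complexity, even for algorithms with unlimited computation and full knowledge of the hypothesis class. Thus, it is minimax optimal to discard the training data after every price update. To attain \eqref{eq:horizon}, we must also avoid spending $\epsilon^{-2}$ samples on each of $m$ cutting planes. We do so by estimating each new cut roughly and refining it as the prices move away from it.

Lagrangian methods for constrained learning are usually analyzed through uniform convergence or through regression guarantees for both rewards and consumption (see \citealp{agarwal2018reductions,han2023optimal}, among others). The cost of reusing data is the subject of adaptive data analysis \citep{dwork2015preserving,steinke2015interactive}. The closest work there is by \citet{livni2022making}, who asks how many samples are needed to supply $\epsilon^{-2}$ gradients of accuracy $\epsilon$. Fresh samples give $\tilde\calO(\epsilon^{-4})$, and he proves a lower bound of $\Omega(\epsilon^{-3})$ for adversarial queries, as well as a weaker one for gradient descent. In our problem the algorithm has no queries to answer, and the fresh-sample bound is tight. Our instances use the known fact that approximately feasible mixtures may need large support. This fact underlies the iteration lower bounds of \citet{klein2015number} and the Hadamard example of \citet{mirrokni2017tight}. Those results limit oracle calls or sparsity, and they give no bound on samples, since one dataset can serve any number of calls. We are not aware of an earlier sample complexity separation between a constrained problem and all of its priced problems.

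\paragraph{Notation.}
We write $\one$ for the all-ones vector, $e_i$ for a coordinate vector, $\ind\{\cdot\}$ for an indicator, and $z^+$ for $\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean except in the knapsack results, and $\|\cdot\|_*$ is its dual. The conjugate of a convex function $f$ is $f^*$. Positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$ and may change between lines. The notation $\tilde\calO$ omits powers of $\log(mT)$.

\section{Online contextual decision-making and preliminaries}\label{sec:prelim}

We use the model of \citet{liu2022online}. The decision-maker knows a compact convex decision set $\calS\subseteq\bbR^d$, a closed convex set $\calV\subseteq\bbR^m$, and a concave $L$-Lipschitz utility $u$ with $u(0)=0$. Observations $(x_t,r_t,V_t)$ are i.i.d.\ from an unknown distribution $\bbP$. In round $t$, the decision-maker sees the context $x_t$, chooses $w_t\in\calS$, and then sees $r_t\in\bbR^d$ and $V_t\in\bbR^{d\times m}$. The reward is $r_t^Tw_t$ and the consumption is $v_t:=V_t^Tw_t$.

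\begin{assumption}\label{as:bounded}
Almost surely, $|r^Tw|\le1$ and $\|V^Tw\|\le1$ for all $w\in\calS$.
\end{assumption}

\paragraph{Benchmark.}
A policy $\pi$ maps contexts to $\calS$, and has $\rew(\pi):=\bbE[r^T\pi(x)]$ and $\con(\pi):=\bbE[V^T\pi(x)]$. It is feasible if $\con(\pi)\in\calV$. We assume that a feasible policy exists, and let $\OPT$ be the supremum of $\rew(\pi)+u(\con(\pi))$ over feasible policies. Let $d_\calV$ denote the distance to $\calV$, and fix a penalty parameter $\zeta>0$. Put $r^t_{\rm avg}:=\frac1T\sum_{s\le t}r_s^Tw_s$ and $v^t_{\rm avg}:=\frac1T\sum_{s\le t}v_s$. With \emph{soft constraints}, the regret is
\[
\Reg:=\OPT-\bbE[r^T_{\rm avg}+u(v^T_{\rm avg})]+\zeta\,\bbE[d_\calV(v^T_{\rm avg})].
\]
With \emph{hard constraints}, $\calV$ contains the ball of radius $B_\calV>0$ about the origin. The process stops at the first round $\tau$ with $v^\tau_{\rm avg}\notin\calV$, or at $\tau=T$ if there is no such round, and
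\[
\Reg:=\OPT-\bbE[r^\tau_{\rm avg}+u(v^\tau_{\rm avg})].
\]
The stopped sums are divided by $T$, as in the proofs of \citet{liu2022online}.

\paragraph{Prices and risk bounds.}
Let $\varphi:=\zeta d_\calV-u$. This function is convex and $G$-Lipschitz for $G:=1+L+\zeta$. The set of prices is $\calY:=\operatorname{dom}\varphi^*$. Its elements are the vectors $y=\lambda+\zeta\theta$ formed from the two dual variables of \citet{liu2022online}. A prediction model $g:x\mapsto(\hat r,\hat V)$ and a price $y$ define a policy $\pi_{g,y}(x)\in\arg\max_{w\in\calS}(\hat r-\hat Vy)^Tw$. The excess SPO risk of $g$ over the true conditional mean is
\[
\calE(g;y)=\max_\pi\{\rew(\pi)-y^T\con(\pi)\}-\{\rew(\pi_{g,y})-y^T\con(\pi_{g,y})\}.
\]

\begin{assumption}\label{as:pointwise}
We are given constants $\kappa,\alpha>0$ and a learning rule that maps a price $y$ and $n$ i.i.d.\ observations to a model $\hat g^n_y$, such that $\bbE[\calE(\hat g^n_y;y)]\le\kappa n^{-\alpha}$ for every $n\ge1$ and every $y\in\calY$.
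\end{assumption}

Assumption 3.1 of \citet{liu2022online} is the uniform version of this condition in \eqref{eq:two}, with empirical risk minimization as the learning rule.

\paragraph{Primal-dual formulation.}
Define the penalized value and the gap of a policy by
\[
\Phi(\pi):=\rew(\pi)-\varphi(\con(\pi)),\qquad \Delta(\pi):=(\OPT-\Phi(\pi))^+\le 2+2G .
\]
As in \citet{agrawal2015fast}, we linearize $\varphi$ by conjugacy. Let $M:=6G$, $a(\pi):=\frac12(\con(\pi),1)$, and
\[
Q:=\Big\{\tfrac1{3G}(y,-s):\ \varphi^*(y)+\varphi(0)\le s\le2G\Big\},\qquad
\calL(\pi,q):=\rew(\pi)-\varphi(0)-Mq^Ta(\pi).
\]
Since $\varphi^*(y)+\varphi(0)\ge0$ and $\|y\|\le G$ on $\calY$, the set $Q$ is a compact convex subset of the unit ball of $\bbR^{m+1}$. Moreover, $\Phi(\pi)=\min_{q\in Q}\calL(\pi,q)$. Indeed, the Fenchel--Young inequality gives $\Phi\le\calL$. Equality holds for a subgradient $y$ of $\varphi$ at $v=\con(\pi)$ and $s=y^Tv-\varphi(v)+\varphi(0)\le2G$.

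To \emph{train at $q$} means to run the learning rule at the corresponding price $y$ and take the policy $\pi_{\hat g_y,y}$. If $\pi_i$ is trained at $q_i$ and has excess risk $\calE_i$, then
\begin{equation}\label{eq:oracle}
\calL(\pi_i,q_i)=\max_\pi\calL(\pi,q_i)-\calE_i\ge\OPT-\calE_i .
\end{equation}

\section{An online algorithm using fresh samples and cutting planes}\label{sec:alg}

In this section, we give two procedures that turn $n\ge16$ observations into a policy. An observation is \emph{fresh} if the current execution of the procedure has not yet used it. Both procedures train only on fresh observations. These are independent of the current price, so Assumption~\ref{as:pointwise} applies.

\subsection{Dual variable updates with gradient steps}\label{sec:grad}

The \emph{gradient procedure} starts from any $q_1\in Q$ and takes $K\le n/2$ steps. In step $i$, it trains $\pi_i$ at $q_i$ on $\lfloor n/(2K)\rfloor$ fresh observations. From one more fresh observation it forms the unbiased estimate $\hat a_i=\frac12(V^T\pi_i(x),1)$ of $a(\pi_i)$. It then projects $q_i+K^{-1/2}\hat a_i$ onto $Q$ to obtain $q_{i+1}$. The output is the average of $\pi_1,\dots,\pi_K$. Unless stated otherwise, we take
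\[
K=\min\big\{\lceil(\kappa n^{-\alpha})^{-2/(1+2\alpha)}\rceil,\ \lfloor n/2\rfloor\big\}.
\]

\subsection{Dual variable updates with re-estimated cutting planes}\label{sec:cut}

When $m$ is small, a cutting-plane method needs fewer steps, so each model receives more data. However, estimating every cut on a separate batch leads to an error of order $\sqrt{m/n}$, as in existing stochastic cutting-plane methods under bounded variance \citep{marsden2025isotropic}. We avoid this by using the fact that one observation evaluates all previous policies at once. This feature is absent from the gradient query model of that work.

We use a center-of-gravity method with soft cuts. A similar use of log-concave densities, to tolerate corrupted answers, appears in \citet{paesleme2022corruption}. The parameters are $K=2^H$, a batch size $b$, and a tolerance $\eta$. The method keeps a list of triples $(q_i,\pi_i,\hat a_i)$, initially empty. The current list defines
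\begin{equation}\label{eq:potential}
F(q):=\frac{K}{32}\|q\|^2+\sum_i\Big(1+\frac{\hat a_i^T(q_i-q)}{\eta}\Big)^+,\qquad
W:=-\log\int_Q\eu^{-F}\,d\nu,\qquad d\mu:=\eu^{W-F}d\nu,
\end{equation}
where $\nu$ is the uniform probability measure on $Q$, taken within its affine hull.

\begin{algorithm}[H]
\eIf{$h=0$}{
Let $q_i$ be the mean of $\mu$, train $\pi_i$ at $q_i$ on $b$ fresh observations, and append them to the list\;
}{
Run $\textsc{Cut}(h-1)$ twice in succession\;
}
Draw one batch of $2^hb$ fresh observations\;
For each of the last $2^h$ entries, set $\hat a_i$ to the average of $\frac12(V^T\pi_i(x),1)$ over this batch\;
\caption{The recursive routine $\textsc{Cut}(h)$}\label{alg:cut}
\end{algorithm}

The \emph{cutting-plane procedure} lets $K=2^H$ be the least power of two with $K\ge96(m+1)\log n$, and sets
\[
R=\lceil\log n\rceil,\quad b=\Big\lfloor\frac{n}{2RK(H+2)}\Big\rfloor,\quad s_0=1+\sqrt{2\log(4K(H+1))},\quad
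\eta=\frac{400Hs_0}{\sqrt{Kb}}+\frac{64\kappa b^{-\alpha}}{M}.
\]
It makes $R$ independent runs of $\textsc{Cut}(H)$, each from an empty list. A run uses $(H+2)Kb$ observations, so at least $n/2$ remain. The output is the mixture of the $RK$ trained policies that maximizes the empirical version of $\Phi$ on the remaining observations. If $b=0$, we instead run the gradient procedure with $\lfloor n/2\rfloor$ steps.

Either procedure gives an online algorithm by doubling.

\begin{algorithm}[H]
Start with an arbitrary policy $\pi$\;
\For{$t=1,\dots,T$}{
If $t\ge32$ is a power of two, recompute $\pi$ by applying the procedure to the $t-1$ past observations\;
Observe $x_t$, make the decision $w_t\gets\pi(x_t)$, and observe $r_t$ and $V_t$\;
}
\caption{Online decision-making with a pointwise risk bound}\label{alg:online}
\end{algorithm}

\section{Regret bounds and analysis}\label{sec:regret}

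In this section, we state the lower and upper bounds in terms of
\[
\delta:=\kappa T^{-\alpha},\qquad \calR:=T^{-1/2}+\min\{m^\alpha\delta,\ \delta^{1/(1+2\alpha)}\}.
\]
In this notation, the bound of \citet{liu2022online} under the uniform condition is $\calO(T^{-1/2}+\delta)$.

\paragraph{Lower bounds.}
Our main result applies to every online algorithm, including randomized algorithms that know the family from which $\bbP$ is chosen.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$, $m\ge64$, $T\ge C_\alpha$, and $\delta\le1$. There are a decision set $\calS$, a polyhedron $\calV\subseteq\bbR^m$ with $B_\calV\ge1/4$, a finite family of distributions satisfying Assumption~\ref{as:bounded}, and a well-specified hypothesis class, such that the following hold with $u=0$ and any $\zeta\ge4$.
\begin{enumerate}
\item[(i)] One learning rule, which minimizes the empirical SPO, SPO+, and squared losses, satisfies Assumption~\ref{as:pointwise} on the whole family. For each $y\in\calY$, $n\ge1$, and $s\ge1$, it also satisfies $\calE(\hat g_y^n;y)\le\kappa(s/n)^\alpha$ with probability at least $1-2\eu^{-s}$.
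\item[(ii)] With either hard or soft constraints, every online algorithm has $\Reg\ge c_\alpha\calR$ on some member of the family.
\end{enumerate}
The same holds for $\alpha=1$ if $m^\alpha$ is replaced by $m/\log m$ in $\calR$, and for $\alpha>1$ if it is replaced by $m$.
\end{theorem}

These instances have $\OPT/B_\calV\le4$, so with $\zeta=4$ the mirror descent term in Theorem 1 of \citet{liu2022online} is $\calO(T^{-1/2})$ with an absolute constant. The larger regret is due entirely to the order of the supremum and the expectation in \eqref{eq:two}. Part (i) shows that exponential tail bounds at each price do not help. Fast pointwise rates do not restore $T^{-1/2}$ either: for example, $\alpha=1$ gives $T^{-1/3}$ when $m$ is large.

The phenomenon also occurs with one upper bound constraint per resource.

\begin{theorem}\label{thm:knapsack}
For $\alpha<1/2$, Theorem~\ref{thm:lower} holds for multi-dimensional knapsack instances, in which consumption lies in $[0,1]^m$, the norm is $\|\cdot\|_\infty$, and $\calV=\{v:v\le\frac12\one\}$. For $\alpha=1/2$, it holds for such instances with the lower bound divided by $\sqrt{\log T}$.
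\end{theorem}

\paragraph{Upper bounds.}
The next theorem holds for any learning rule. Its implied constants depend only on $\alpha$ and $G$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:pointwise} hold, and that $\zeta\ge\OPT/B_\calV$ if the constraints are hard. With the gradient procedure, Algorithm~\ref{alg:online} satisfies
\[
\Reg\le\calO\big(T^{-1/2}+\delta^{1/(1+2\alpha)}\big).
\]
If $\alpha\le1$, then with the cutting-plane procedure it satisfies
\[
\Reg\le\tilde\calO\big(T^{-1/2}+m^\alpha\delta\big).
\]
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} identify $\calR$ as the minimax regret, up to logarithmic factors, for $\alpha\le1$. For every $\alpha>0$, they match up to constants once $m$ is large enough. Appendix~\ref{app:knap} shows that Theorem~\ref{thm:knapsack} is also tight up to logarithmic factors when $\kappa\ge1$.

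\begin{remark}\label{rem:uniform}
Under the uniform condition, the rate $T^{-1/2}+\delta$ of \citet{liu2022online} cannot be improved. This follows from the simplest case of our construction; see Appendix~\ref{app:lower}.
\end{remark}

The idea of the lower bound is as follows. There are many products, and each earns a small premium once its reward model is known. The data reveal the models of a few random products. At any fixed price, a typical product is almost as good as the best one, so each priced problem is easy. Feasibility, however, requires spreading decisions over many products. For any small set of products there is a price that cancels their premiums, and this price certifies the regret. It depends on the data, so a pointwise bound says nothing about it. To obtain the risk bound for every sample size, we arrange the products in levels, with better products revealed less often.

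\section{Lower bound instances}\label{sec:instances}

We first describe the part of the construction that the two lower bounds share. Fix a power of two $k\le T$ and a premium $\epsilon\in(0,1/16]$. For $\ell=0,\dots,\log_2k$, let $k_\ell:=k2^{-\ell}$, and let the levels $J_\ell$ be disjoint sets of
\[
N_\ell:=\lceil16\,k_\ell\,2^{\alpha\ell}\rceil
\]
products. Let $J$ be their union and $N:=|J|$. A set $U\subseteq J$ is \emph{small} if $|U\cap J_\ell|\le k_\ell$ for every $\ell$. There are $D:=64T$ customer types. The family of distributions is indexed by sign vectors $\sigma_j\in\{-1,1\}^D$, one for each product.

\paragraph{Contexts and rewards.}
A context $x=(x^j)_{j\in J}$ has one block $x^j\in\bbR^D$ per product. For each $\ell$, with probability $k_\ell/(64T)$, it is the \emph{prototype} of a uniformly random $j\in J_\ell$. This means that $x^j=\sigma_j/(4D)$ and the other blocks are zero. These probabilities sum to at most $1/32$. Otherwise the context is \emph{ordinary}: a type $i\in\{1,\dots,D\}$ is drawn uniformly, and $x^j=e_i$ for all $j$.

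A decision is a vector of weights on finitely many actions, and $\calS=\{w\ge0:\one^Tw\le1\}$. Each \emph{safe} action $a$ has reward $1/2$ and a known consumption vector $v^a$. Each product $j$ has two \emph{risky} actions. They share a known consumption vector $v^j$, and their rewards are
\begin{equation}\label{eq:reward}
\tfrac12-\epsilon_j\pm2\epsilon_j\,\sigma_j^Tx^j,\qquad\text{where }0<\epsilon_j\le\epsilon .
\end{equation}
At an ordinary context, the better of the two earns $\frac12+\epsilon_j$.

The hypothesis class consists of the linear models obtained by replacing each $\sigma_j$ in \eqref{eq:reward} by a vector $B_j\in[-1,1]^D$. The learning rule returns the model of least Euclidean norm that fits the data exactly. It does not depend on the price. It minimizes every nonnegative empirical loss that vanishes at exact predictions, including the three losses in Theorem~\ref{thm:lower}.

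\paragraph{Conditions on consumption.}
For a price $y$, define
\[
\Gamma_0:=\max\Big\{0,\ \max_{a\text{ safe}}\big(\tfrac12-y^Tv^a\big)\Big\},\qquad
\Gamma_j:=\max\big\{\Gamma_0,\ \tfrac12+\epsilon_j-y^Tv^j\big\},\qquad
\Gamma_*:=\max_{j\in J}\Gamma_j .
\]
These are the best priced values at an ordinary context using no product, product $j$ only, and all products. We will choose the consumption vectors and $\calV$ to satisfy three conditions.
\begin{enumerate}
\item[(C1)] For all $y\in\calY$, we have $\frac12-y^Tv^j\le\Gamma_0$ for every $j$, and $\frac1{N_\ell}\sum_{j\in J_\ell}(\Gamma_*-\Gamma_j)\le\epsilon2^{-\alpha\ell}$ for every $\ell$.
\item[(C2)] For every small $U$ there is a vector $y_U$ with $\|y_U\|_*\le2$ and $y_U^Tv\le\frac12$ on $\calV$, such that
\[
y_U^Tv^a\ge\tfrac12-\tfrac\epsilon4\ \text{ for safe }a,\qquad y_U^Tv^j\ge\tfrac12+\epsilon\,\ind\{j\in U\}-\tfrac\epsilon4\ \text{ for }j\in J.
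\]
\item[(C3)] For every choice of signs, $\OPT\ge\frac12+0.45\,\epsilon$.
\end{enumerate}

\paragraph{Euclidean instances.}
There is a common resource $0$ and one resource per product. Any further resources are unused. There is one safe action, with consumption $\frac12e_0$. We set $\epsilon_j:=\epsilon$ and
\[
v^j:=\tfrac12(e_0+e_j),\qquad y_U:=e_0+2\epsilon\sum_{j\in U}e_j,\qquad
\calV:=\{v:y_U^Tv\le\tfrac12\text{ for all small }U\}.
\]
Thus the budget covers the common resource together with a charge on the most heavily used products of each level.

\paragraph{Multi-dimensional knapsack instances.}
Let $N'\in[N,2N)$ be a power of two, and let $h_j\in\{-1,1\}^{N'}$, for $j\in J$, be distinct rows of a Hadamard matrix. Put $f_j:=(h_j,-h_j,0)\in\bbR^m$. For $j\in J_\ell$, define
\[
d_j:=\frac14\Big(f_j-\frac1{N_\ell}\sum_{i\in J_\ell}f_i\Big),\qquad t_\ell:=\tfrac12\,2^{-\alpha\ell},\qquad
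v^j:=\tfrac12\one+t_\ell d_j,\qquad\epsilon_j:=(1-t_\ell)\epsilon .
\]
The safe actions have consumption vectors $\frac12\one$ and $\frac12\one+d_j$ for $j\in J$. All consumption vectors lie in $[0,1]^m$, and $\calV=\{v:v\le\frac12\one\}$.

\section{Conclusions and further directions}\label{sec:conclusion}

We have determined, up to logarithmic factors, the regret that a pointwise SPO risk bound guarantees in online contextual decision-making. The uniformity assumed by \citet{liu2022online} is worth a factor of $\min\{m,\epsilon^{-2}\}$ in the number of training samples. Several questions remain. Our instances have about as many actions as resources in use, and we do not know the rate for accept-or-reject decisions. Our risk bound, like the one assumed by Liu and Grigas, holds for the distributions at hand, and a distribution-free pointwise bound may imply more. For $\alpha>1$, the exact dependence on $m$ is open. Finally, we have not analyzed the running time of the cutting-plane procedure, which uses exact means of log-concave measures.

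\appendix

\section{Proofs in Section~\ref{sec:regret}}

\subsection{Useful lemmas}

We begin with two lemmas on the construction of Section~\ref{sec:instances}. The first shows that each priced problem is easy.

\begin{lemma}\label{lem:risk}
Suppose that (C1) holds. There is a constant $C_\alpha$ such that part (i) of Theorem~\ref{thm:lower} holds whenever $\kappa\ge C_\alpha\epsilon(T/k)^\alpha$.
\end{lemma}

\begin{proof}
Fix the signs, a price $y$, and a sample size $n$. Let $U$ be the set of products whose prototypes occur in the sample, and let $\psi$ be the fraction of types that do not occur. An ordinary context of type $i$ forces $B_{j,i}=\sigma_{j,i}$ for all $j$. The prototype of $j$ forces $B_j^T\sigma_j=D$, and hence $B_j=\sigma_j$. The learning rule sets all other entries to zero.

Consider a test context. At a prototype, every risky action has true and predicted reward at most $\frac12-\epsilon_j/2$. By the first part of (C1), such an action is neither optimal nor chosen, so the loss is zero. At a type that occurs in the sample, the predictions are exact. At any other type, the actions of $j\notin U$ have predicted priced value at most $\Gamma_0-\epsilon_j$ and are not chosen, while all other predictions are exact. Therefore,
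\[
\calE(\hat g^n_y;y)\le\psi\cdot\gamma,\qquad\text{where }\gamma:=\Gamma_*-\max_{j\in U\cup\{0\}}\Gamma_j\le\epsilon .
\]

Fix $s\ge1$ and put $z:=128sT/n$. We claim that $\psi\gamma\le C_\alpha\epsilon(z/k)^\alpha$ with probability at least $1-2\eu^{-s}$. This is immediate if $z>k$. Otherwise, let $\ell$ be the largest level with $k_\ell\ge z$, so that $k_\ell\le\max\{2z,1\}$. By (C1) and Markov's inequality, at least half of the products in $J_\ell$ have $\Gamma_*-\Gamma_j\le2\epsilon(k_\ell/k)^\alpha$. The probability that $U$ contains none of them is at most $\exp(-nk_\ell/(128T))\le\eu^{-s}$. This proves the claim if $z\ge1/2$.

If $z<1/2$, the same argument gives $\gamma\le2\epsilon k^{-\alpha}$ with probability at least $1-\eu^{-s}$. Also, $\bbE[\psi]\le\eu^{-n/(2D)}=\eu^{-s/z}$. By Markov's inequality, with probability at least $1-\eu^{-s}$,
\[
\psi\le\eu^{s-s/z}\le\eu^{-1/(2z)}\le C_\alpha z^\alpha .
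\]
The claim follows. It is the required tail bound, and integrating it over $s$ gives the bound in expectation.
\end{proof}

The second lemma shows that the constrained problem is hard.

\begin{lemma}\label{lem:hard}
Suppose that (C2) and (C3) hold and $\zeta\ge2$. With either hard or soft constraints, every online algorithm has $\Reg\ge\epsilon/8-1/T$ for some choice of signs.
\end{lemma}

\begin{proof}
Draw all signs independently and uniformly, and draw all $T$ observations even if the process stops early. Set $\tau=T$ in the soft case. Let $U_t$ be the set of products whose prototypes occur in rounds $1,\dots,t$, and let $U:=U_T$. Write $w(U)$ for the total weight that $w$ places on risky actions of products in $U$.

Call round $t$ a \emph{repeat} if its context is ordinary and its type occurred earlier. This has probability at most $T/D=1/64$. Condition on the past, on $x_t$, and on the algorithm's randomness. If $t$ is not a repeat and $j\notin U_t$, then $\sigma_j^Tx_t^j$ is either zero or a uniform sign, so both actions of $j$ have conditional mean reward below $1/2$. The conditioning determines $w_t$ and the event $\{t\le\tau\}$. Since $U_t\subseteq U$, we obtain
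\[
\bbE[r^\tau_{\rm avg}]\le\bbE[X]+\frac\epsilon{64},\qquad
X:=\frac1T\sum_{t\le\tau}\Big(\tfrac12\one^Tw_t+\epsilon\,w_t(U)\Big)\le\tfrac12+\epsilon .
\]
The probability that $U$ is not small is at most
\[
\sum_\ell\binom{T}{k_\ell}\Big(\frac{k_\ell}{64T}\Big)^{k_\ell}\le\sum_{i\ge1}\Big(\frac{\eu}{64}\Big)^i\le\frac1{20}.
\]
If $U$ is small, then by (C2) the $t$-th summand in $X$ is at most $y_U^Tv_t+\epsilon/4$. In the soft case, this gives $X\le\frac12+\frac\epsilon4+2d_\calV(v^T_{\rm avg})$. In the hard case, $v^{\tau-1}_{\rm avg}\in\calV$ and the last summand is at most $1$, so $X\le\frac12+\frac\epsilon4+\frac1T$. In both cases, (C3) shows that the regret, averaged over the signs, is at least
\[
\Big(0.45-\frac14-\frac1{20}-\frac1{64}\Big)\epsilon-\frac1T\ge\frac\epsilon8-\frac1T .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:euclid}
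If $\epsilon^2k\le1/256$ and $m\ge N+1$, the Euclidean instances satisfy (C1)--(C3) and $B_\calV\ge1/4$.
\end{lemma}

\begin{proof}
A small set has at most $2k$ elements, so $\|y_U\|^2\le1+8\epsilon^2k\le4$. Hence $B_\calV\ge1/4$. Under $y_U$, the safe action costs $\frac12$ and product $j$ costs $\frac12+\epsilon\ind\{j\in U\}$. This proves (C2).

For $y\in\calY$, the function $v\mapsto y^Tv$ is bounded above on $\calV$. By Farkas' lemma, $y=s\sum_Up_Uy_U$ for some $s\ge0$ and some probability vector $(p_U)$ on small sets. Put $p_j:=\sum_{U\ni j}p_U$, so that $\sum_{j\in J_\ell}p_j\le k_\ell$. The safe action costs $s/2$ and product $j$ costs $s/2+s\epsilon p_j$, which gives the first part of (C1). If $s\ge2$, then $\Gamma_*=\Gamma_j=0$. Otherwise $\Gamma_*-\Gamma_j\le2\epsilon p_j$, and the average of this over $J_\ell$ is at most $2\epsilon k_\ell/N_\ell\le\epsilon2^{-\alpha\ell}$.

For (C3), consider the following policy. At ordinary contexts it spreads its weight evenly over the better actions of the products in $J_0$, and at prototypes it takes the safe action. Its reward lies in $[\frac12+\frac{31}{32}\epsilon,1]$, and its consumption $v$ satisfies $y_U^Tv\le\frac12+\epsilon/16$ for every small $U$. Multiplying the policy by $1-\epsilon/8$ makes it feasible and loses at most $\epsilon/8$ in reward.
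\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m_\alpha$ be $m^\alpha$, $m/\log m$, or $m$, according as $\alpha<1$, $\alpha=1$, or $\alpha>1$. Put $\calR_0:=\min\{m_\alpha\delta,\delta^{1/(1+2\alpha)}\}$.

First suppose that $\calR_0\ge T^{-1/2}$. Let $k$ be the largest power of two such that $k\le\delta^{-2/(1+2\alpha)}$ and $4N\le m$. The value $k=1$ qualifies, since it gives $N=16$. Also $k\le\calR_0^{-2}\le T$. We have $N\le17k\sum_\ell2^{(\alpha-1)\ell}$, which in the three cases is at most $C_\alpha k$, $C_\alpha k\log(2k)$, and $C_\alpha k^\alpha$. Maximality of $k$ therefore gives $k^\alpha\delta\ge c_\alpha\calR_0$.

Set $\epsilon:=c\,k^\alpha\delta$, where $c\le1/16$ depends only on $\alpha$ and is small enough for Lemma~\ref{lem:risk} to apply. Then $\epsilon^2k=c^2k^{1+2\alpha}\delta^2\le1/256$. Lemmas~\ref{lem:risk}--\ref{lem:euclid} give part (i) and $\Reg\ge c_\alpha\calR_0-1/T$. Part (ii) follows for $T\ge C_\alpha$.

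Now suppose that $\calR_0<T^{-1/2}$. Here we use a standard example with a known distribution. The hypothesis class contains only the true conditional mean, so the excess risk is zero. Let $\calS=[0,1]$ and $\calV=\{v:v\le\frac12\one\}$. The single action has reward $1/2$ and consumption $\xi_te_1$, where the $\xi_t$ are independent fair bits. Then $\OPT=1/2$. Set $w_t=0$ after stopping, and let $\bar w$ and $\bar\xi$ denote averages over the $T$ rounds. The average consumption of the first resource is at least $\bar\xi-(1-\bar w)$, so
\[
(1-\bar w)+d_\calV(v^\tau_{\rm avg})\ge(\bar\xi-\tfrac12)^+ .
\]
The right side has expectation $\Omega(T^{-1/2})$. The lost reward is $(1-\bar w)/2$, and in the hard case $d_\calV(v^\tau_{\rm avg})\le1/T$. Hence $\Reg=\Omega(T^{-1/2})$ in both cases.
\end{proof}

To prove Remark~\ref{rem:uniform}, suppose that $T^{-1/2}\le\delta\le1$, and take $k=1$ and $\epsilon=c_\alpha\delta$. The bound $\calE\le\epsilon\psi$ in the proof of Lemma~\ref{lem:risk} holds for all prices at once, and $\bbE[\psi]\le\eu^{-n/(128T)}\le C_\alpha(T/n)^\alpha$. So the uniform condition holds, and Lemma~\ref{lem:hard} gives regret $\Omega(\delta)$. For $\delta<T^{-1/2}$, use the example with a known distribution.

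\subsection{Proof of Theorem~\ref{thm:knapsack}}

\begin{lemma}\label{lem:knapsack}
If $256\,\epsilon^2k\sum_\ell2^{(2\alpha-1)\ell}\le1$ and $m\ge4N$, the knapsack instances satisfy (C1)--(C3).
\end{lemma}

\begin{proof}
We prove (C1) for every $y\in\bbR^m$. Its first part holds because $v^j$ is a convex combination of two safe consumption vectors. Put $z_j:=y^Td_j$ and $\Gamma:=\frac12-\frac12y^T\one$. The $z_j$ sum to zero within each level, so $\rho:=\max_j(-z_j)\ge0$, and $\Gamma_0=\max\{0,\Gamma+\rho\}$. For $j\in J_\ell$,
\[
\tfrac12+\epsilon_j-y^Tv^j=\Gamma+(1-t_\ell)\epsilon-t_\ell z_j\le\Gamma+\max\{\epsilon,\rho\}.
\]
If $\rho\ge\epsilon$, then $\Gamma_*=\Gamma_j=\Gamma_0$. Otherwise $\epsilon+z_j>0$ for all $j$, and $\Gamma_*\le\max\{\Gamma_0,\Gamma+\epsilon\}$. It follows that $\Gamma_*-\Gamma_j\le t_\ell(\epsilon+z_j)$, whose average over $J_\ell$ is $t_\ell\epsilon\le\epsilon2^{-\alpha\ell}$.

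For (C2), fix a small set $U$. Put $c_j:=(8\epsilon/t_\ell)\ind\{j\in U\}$ for $j\in J_\ell$, and $\omega:=\frac1{N'}\sum_jc_jh_j$. By orthogonality, $h_j^T\omega=c_j$ and
\[
\|\omega\|_1^2\le N'\|\omega\|_2^2=\sum_jc_j^2\le\sum_\ell256\,\epsilon^2\,2^{2\alpha\ell}k_\ell\le1 .
\]
Start from the vector $(\omega^+,(-\omega)^+,0)$, and add the mass $1-\|\omega\|_1$ evenly to its first $2N'$ coordinates. The result is a probability vector $y_U$ with $y_U^Tf_j=c_j$. In particular, $y_U^Tv\le\frac12$ on $\calV$. The average of $c_j$ over $J_\ell$ is at most $(8\epsilon/t_\ell)k_\ell/N_\ell\le\epsilon$, so $y_U^Td_j\ge(c_j-\epsilon)/4$. Hence each safe action costs at least $\frac12-\epsilon/4$, and product $j$ costs at least $\frac12+2\epsilon\ind\{j\in U\}-\epsilon/4$.

For (C3), use the unscaled policy from the proof of Lemma~\ref{lem:euclid}, with the safe action $\frac12\one$ at prototypes. Its consumption is exactly $\frac12\one$, and its reward is at least $\frac12+\frac{31}{64}\epsilon$.
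\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knapsack}]
Repeat the proof of Theorem~\ref{thm:lower} with Lemma~\ref{lem:knapsack} in place of Lemma~\ref{lem:euclid}, after dividing $\epsilon$ by $(\sum_\ell2^{(2\alpha-1)\ell})^{1/2}$. This factor is at most $C_\alpha$ for $\alpha<1/2$, and at most $\sqrt{1+\log_2T}$ for $\alpha=1/2$. The example with a known distribution is already a knapsack instance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first bound the gap of the policy returned by each procedure. Write $a_i:=a(\pi_i)$.

\begin{lemma}\label{lem:grad}
With $K$ steps, the output $\pi$ of the gradient procedure satisfies $\bbE[\Delta(\pi)]\le\kappa(4K/n)^\alpha+5M/\sqrt K$.
\end{lemma}

\begin{proof}
For any $q\in Q$, the projection step gives $\|q_{i+1}-q\|^2\le\|q_i-q\|^2-2K^{-1/2}\hat a_i^T(q-q_i)+1/K$. Summing yields $\sum_i\hat a_i^T(q-q_i)\le\frac52\sqrt K$. Since $\calL(\pi_i,q)=\calL(\pi_i,q_i)-Ma_i^T(q-q_i)$, inequality \eqref{eq:oracle} implies
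\[
\Delta(\pi)\le\frac1K\sum_i\calE_i+\frac MK\Big(\frac52\sqrt K+\Big\|\sum_i(a_i-\hat a_i)\Big\|+\Big|\sum_iq_i^T(a_i-\hat a_i)\Big|\Big).
\]
The last two sums are martingales with second moments at most $K$. Each $\pi_i$ is trained on at least $n/(4K)$ observations that are independent of $q_i$, so $\bbE[\calE_i]\le\kappa(4K/n)^\alpha$.
\end{proof}

For the cutting-plane procedure, note that $F$ in \eqref{eq:potential} is nonnegative and $\beta$-strongly convex with $\beta:=K/16$. We use two known facts about the measure $\mu$ and its mean $\bar q$.
\begin{enumerate}
\item[(F1)] Every closed halfspace containing $\bar q$ has $\mu$-measure at least $1/\eu$ \citep[Lemma 5.12]{lovasz2007geometry}.
\item[(F2)] For every vector $\xi$, we have $\operatorname{Var}_\mu(\xi^Tq)\le\|\xi\|^2/\beta$ \citep{brascamp1976}.
\end{enumerate}
Fact (F2) also applies to exponential tilts of $\mu$, so $\log\bbE_\mu\eu^{\xi^T(q-\bar q)}\le\|\xi\|^2/(2\beta)$. Let $\mu'$ be a probability measure on $Q$ with mean $\bar q'$. The variational formula for relative entropy, with $\xi=\beta(\bar q'-\bar q)$, gives
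\begin{equation}\label{eq:transport}
\tfrac\beta2\|\bar q'-\bar q\|^2\le\mathrm{KL}(\mu'\,\|\,\mu).
\end{equation}
The next lemma shows that the potential $W$ grows linearly, even though new cuts are very inaccurate and are later revised.

\begin{lemma}\label{lem:progress}
Suppose that, in a run of $\textsc{Cut}(H)$, every estimate made in the last line of a call $\textsc{Cut}(h)$ satisfies
\[
\|\hat a_i-a_i\|\le\eta_h:=\frac{\eta\,2^{(H-h)/2}}{400H}.
\]
Then $W\ge K/8$ at the end of the run.
\end{lemma}

\begin{proof}
Consider one call $\textsc{Cut}(h)$, and mark quantities at its start and end by the superscripts $-$ and $+$. The call never changes entries that it did not create. Hence $F\ge F^-$ throughout the call, and
\[
\mathrm{KL}(\mu\,\|\,\mu^-)=W-W^-+\bbE_\mu[F^--F]\le W-W^- .
\]
Let $A:=W^+-W^-\ge0$. Let $P$ be the largest value of $W-W^-$ at the $2^h$ moments when the call chooses a point $q_i$. By \eqref{eq:transport},
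\begin{equation}\label{eq:move}
\|\bar q^+-\bar q^-\|\le\sqrt{2A/\beta},\qquad\|q_i-\bar q^-\|\le\sqrt{2P/\beta}\quad\text{for these points }q_i .
\end{equation}
Put $\rho:=1-1/(2H)$, so that $\rho^H\ge1/2$. We prove by induction on $h$ that
\begin{equation}\label{eq:induction}
A\ge\rho^h\max\{2^h/4,\ P\}.
\end{equation}

For $h=0$ we have $P=0$. The new term of $F$ is at least $1$ on a closed halfspace containing $\bar q^-$. By (F1), $A\ge-\log(1-\eu^{-1}(1-\eu^{-1}))\ge1/4$.

For $h\ge1$, let $A_1,P_1$ and $A_2,P_2$ belong to the two recursive calls, and put $S:=A_1+A_2$. Since $P=\max\{P_1,A_1+P_2\}$, the induction hypothesis gives
\begin{equation}\label{eq:S}
S\ge\rho^{h-1}\max\{2^h/4,\ P\}.
\end{equation}
In particular, $2^h\le8S$, $1\le4S$, and $P\le2S$. It suffices to show that $A\ge\rho S$, so we may assume that $A\le S$.

Mark quantities just before the re-estimation by the superscript $\circ$, so that $S=W^\circ-W^-$. The inequality $\mathrm{KL}(\mu^+\,\|\,\mu^\circ)\ge0$ states that $S-A\le\bbE_{\mu^+}[F^\circ-F^+]$. Re-estimation changes each of $2^h$ vectors $\hat a_i$ by some $\xi_i$ with $\|\xi_i\|\le\eta_{h-1}+\eta_h\le3\eta_h$. By (F2) and \eqref{eq:move},
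\begin{align*}
S-A&\le\frac1\eta\sum_i\bbE_{\mu^+}|\xi_i^T(q-q_i)|
\le\frac{3\cdot2^h\eta_h}{\eta\sqrt\beta}\big(1+\sqrt{2A}+\sqrt{2P}\big)\\
&=\frac{3\cdot2^{h/2}}{100H}\big(1+\sqrt{2A}+\sqrt{2P}\big)
\le\frac{3\sqrt8\,(4+\sqrt2)}{100H}\,S\le\frac{S}{2H}.
\end{align*}
Together with \eqref{eq:S}, this proves \eqref{eq:induction}. The initial value of $W$ is nonnegative, so the case $h=H$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cut}
The output $\pi$ of the cutting-plane procedure satisfies $\bbE[\Delta(\pi)]\le\tilde\calO\big(Gn^{-1/2}+\kappa(m/n)^\alpha\big)$, with an implied constant that depends only on $\alpha$.
\end{lemma}

\begin{proof}
If $b=0$, then $n=\tilde\calO(m)$, and the claim follows from Lemma~\ref{lem:grad} with $\lfloor n/2\rfloor$ steps. Assume now that $b\ge1$.

By the bounded differences inequality, the average of $n'$ i.i.d.\ vectors of norm at most $1$ is within $(1+\sqrt{2s})/\sqrt{n'}$ of its mean with probability at least $1-\eu^{-s}$. One run makes $K(H+1)$ estimates, each on observations that are independent of the policy being evaluated. So with probability at least $3/4$, for every $h$, all estimates made in the last line of $\textsc{Cut}(h)$ have error at most $s_0/\sqrt{2^hb}\le\eta_h$. Also $\bbE[\calE_i]\le\kappa b^{-\alpha}\le M\eta/64$, so with probability at least $3/4$,
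\begin{equation}\label{eq:markov}
\sum_{i=1}^K\calE_i<KM\eta/16 .
\end{equation}

We claim that, when both events occur, some mixture of the $K$ policies of this run has $\Phi\ge\OPT-2M\eta$. Suppose not. By the minimax theorem, there is a point $q^\dagger\in Q$ with $\calL(\pi_i,q^\dagger)\le\OPT-2M\eta$ for all $i$. By \eqref{eq:oracle}, this implies $a_i^T(q_i-q^\dagger)\le\calE_i/M-2\eta$. The final estimates have error at most $\eta_H\le\eta/2$. Hence the final function $F$ satisfies, by \eqref{eq:markov},
\[
F(q^\dagger)\le\frac K{32}+\sum_i\frac{\calE_i}{M\eta}<\frac{3K}{32}.
\]
Since $K\le n$ and $\eta\ge n^{-1/2}$, we have $F\le n(2+2\sqrt n)\le n^2$ on $Q$. By convexity, $F\le F(q^\dagger)+1$ on the set $(1-n^{-2})q^\dagger+n^{-2}Q$, which has $\nu$-measure at least $n^{-2(m+1)}$. Therefore,
\[
W\le F(q^\dagger)+1+2(m+1)\log n<\frac{3K}{32}+\frac{K}{32}=\frac K8 .
\]
This contradicts Lemma~\ref{lem:progress} and proves the claim.

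Each run thus succeeds with probability at least $1/2$, and all $R$ runs fail with probability at most $2^{-R}\le n^{-1/2}$. In the final selection, the error in the empirical value of any mixture is at most the largest reward error plus $G$ times the largest consumption error among the $RK\le n$ policies. By the concentration bound above, this has expectation $\calO(G\sqrt{\log n/n})$. Hence
\[
\bbE[\Delta(\pi)]\le2M\eta+\calO\big(G\sqrt{\log n/n}\big).
\]
The lemma follows from $b\ge n/(4RK(H+2))$ and $K=\calO(m\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi^t$ be the policy of Algorithm~\ref{alg:online} in round $t$. The observations do not depend on the decisions, so we may define $\pi^t$, $w_t$, and $v_t$ for all $t\le T$ regardless of stopping. Put
\[
Z:=\sum_{t\le T}\Delta(\pi^t)+\max_{t\le T}\Big|\sum_{s\le t}\big(r_s^Tw_s-\rew(\pi^s)\big)\Big|
+G\max_{t\le T}\Big\|\sum_{s\le t}\big(v_s-\con(\pi^s)\big)\Big\| .
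\]
By Doob's inequality, each maximum has expectation at most $2\sqrt T$. For $t\ge32$, the policy $\pi^t$ is computed from $n\ge t/4$ observations. With our choice of $K$, Lemma~\ref{lem:grad} gives
\[
\bbE[\Delta(\pi^t)]=\calO\big(n^{-1/2}+(\kappa n^{-\alpha})^{1/(1+2\alpha)}\big),
\]
where we use $\Delta\le2+2G$ if $\kappa n^{-\alpha}>1$. Summing this bound, or that of Lemma~\ref{lem:cut}, over $t$ shows that $\bbE[Z]/T$ satisfies the corresponding bound in the theorem. It remains to prove that $\Reg\le\bbE[Z]/T$.

Let $\bar v_t:=\frac1t\sum_{s\le t}v_s$. Since $\varphi$ is convex and $G$-Lipschitz, for every $t\le T$,
\begin{equation}\label{eq:prefix}
\sum_{s\le t}r_s^Tw_s+t\,u(\bar v_t)-t\zeta\,d_\calV(\bar v_t)\ge t\,\OPT-Z .
\end{equation}
Taking $t=T$ settles the soft case.

In the hard case, we claim that $\tau d_\calV(\bar v_\tau)\ge(T-\tau)B_\calV$. This is trivial if $\tau=T$. Otherwise $v^\tau_{\rm avg}=\frac\tau T\bar v_\tau\notin\calV$. By separation, there is $\theta$ with $\|\theta\|_*=1$ such that $\theta^Tv^\tau_{\rm avg}\ge\chi:=\sup_{v\in\calV}\theta^Tv\ge B_\calV$. Then $d_\calV(\bar v_\tau)\ge\theta^T\bar v_\tau-\chi\ge(T/\tau-1)\chi$, which proves the claim. Concavity and $u(0)=0$ give $T\,u(v^\tau_{\rm avg})\ge\tau\,u(\bar v_\tau)$. Taking $t=\tau$ in \eqref{eq:prefix}, we conclude that
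\[
T\big(r^\tau_{\rm avg}+u(v^\tau_{\rm avg})\big)\ge\tau\,\OPT+(T-\tau)\zeta B_\calV-Z\ge T\,\OPT-Z .\qedhere
\]
\end{proof}

\subsection{Upper bounds for knapsack instances}\label{app:knap}

Consider the setting of Theorem~\ref{thm:knapsack} with $\zeta$ constant, where $\varphi(v)=\zeta\max_i(v_i-\frac12)^+$. We show that regret $\tilde\calO(\calR)$ is achievable when $\alpha\le1/2$ and $\kappa\ge1$. The stopping argument above is valid in any norm.

For the gradient procedure, let $Q$ be the probability simplex in $\bbR^{m+1}$, and take $a(\pi)=(\con(\pi)-\frac12\one,0)$ and $M=\zeta$. Replace the projected step by exponential weights, which has regret $\calO(\sqrt{K\log m})$. Bound the martingales in Lemma~\ref{lem:grad} and in $Z$ in the norm $\|\cdot\|_\infty$, using the maximal Azuma--Hoeffding inequality and a union bound. This gives the first bound of Theorem~\ref{thm:upper} with an extra factor $\sqrt{\log m}$.

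For the cutting-plane procedure, divide all consumption vectors by $\sqrt m$ and rescale the argument of $\varphi$ to match. The priced problems are unchanged, consumption has Euclidean norm at most $1$, and $\varphi$ is $\calO(\sqrt m)$-Lipschitz. Lemma~\ref{lem:cut} and the bound on $Z$ then give regret $\tilde\calO(\sqrt{m/T}+m^\alpha\delta)$. If $m\le T$, then $\sqrt{m/T}\le m^\alpha\delta$. If $m>T$, then $m^\alpha\delta>1$ and the first bound suffices.

\end{document}
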